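# Linked Regions: Exact POMDP Updates Without the Quadratic Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental pruning builds the $N$ vectors of an action's value function from $k$ sets of at most $m$ vectors, one set per observation. The known bounds are $O(Nkm)$ linear programs, with either $O(Nkm^2+N^2k)$ or $O(Nk^2m^2)$ constraints in total. We give a deterministic variation that, on every input, solves $O(N\min(N,km))$ linear programs with $O(N\min(N,km)\,m\log_m N)$ constraints. For inputs in general position, a random ordering of the observations gives $O(Nkm^2)$ expected constraints. We also remove the quadratic cost of maximizing over actions, and we prove a matching lower bound on the number of linear programs needed to certify a cross sum.

## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) moves among finitely many states $\mathcal S$ by choosing actions from a set $\mathcal A$. It sees only observations from a set $\mathcal Z$, so it bases its decisions on an information state, a probability distribution over $\mathcal S$. Finite-horizon value functions are maxima of finitely many linear functions of the information state (Smallwood & Sondik 1973). Exact solvers spend their time on the dynamic-programming (DP) update, which produces the vectors of one such function from those of its predecessor.

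Incremental pruning (Zhang & Liu 1996) performs this update one observation at a time. Cassandra, Littman and Zhang (1997) analyzed the method by counting linear programs and their constraints. Their restricted region (RR) variation improves on the witness algorithm (Littman, Cassandra, & Kaelbling 1996), but its constraint bound is quadratic in the output size. The intersection-based algorithm (IBIP) of Feng and Zilberstein (2004) is linear in the output size, but quadratic in the number of observations. Walraven and Spaan (2017) and Hansen and Bowman (2020) accelerate the individual linear programs, which is complementary to our aim.

Geometrically, the task is to list vertices of a Minkowski sum. Fukuda's (2004) reverse search has the same quadratic dependence on the number of summands as IBIP. For sums of segments, see Deza and Pournin (2022) and Sleumer (1999), who obtains a linear dependence in fixed dimension.

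The closest predecessor of our method is that of Zhang and Lee (1998). They proposed using neighbor relations among witness regions, inferred in part from the cross-sum structure, to save linear programs and constraints. We know of no improved worst-case bound for their method.

In this paper, we prove that a suitable neighbor graph is sparse on every input. This gives a bound that is nearly linear in the output size and in the number of observations at once. A convexity argument then lowers the number of linear programs as well, to a level that we show is unavoidable for algorithms that certify their answers by linear programming.

## 2 DP UPDATES

Let $d=|\mathcal S|$, and let $X\subset\mathbb R^d$ be the simplex of information states. For a vector $\alpha$ and a finite set $A$, the *witness region* is

$$R(\alpha,A)=\{x\in X \mid x\cdot\alpha>x\cdot\alpha'\text{ for all }\alpha'\in A\setminus\{\alpha\}\}.$$

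The set $\mathrm{purge}(A)$ consists of the members of $A$ with non-empty witness regions, and $A$ is *purged* if it equals $\mathrm{purge}(A)$. The cross sum is $A\oplus B=\{\alpha+\beta\mid\alpha\in A,\beta\in B\}$.

Given the old vector set $S$, the update computes

$$S_z^a=\mathrm{purge}\{r^a/|\mathcal Z|+\gamma P^aO^a_z\alpha\mid\alpha\in S\},$$

$$S^a=\mathrm{purge}\Big(\bigoplus_{z}S_z^a\Big),\qquad S'=\mathrm{purge}\Big(\bigcup_a S^a\Big).$$

Here $r^a$ is the reward vector, $\gamma$ the discount rate, $P^a$ the transition matrix, and $O^a_z$ the diagonal matrix of the probabilities $\Pr(z|s',a)$.

Our main concern is $S^a$. Fix $a$ and write

$$N=|S^a|,\quad k=|\mathcal Z|,\quad m_z=|S_z^a|,\quad m=\max_z m_z,\quad M=\sum_z m_z.$$

A singleton set only translates the result, so we assume that every $m_z\ge2$.

The subroutine DOMINATE$(\phi,D)$ solves one linear program and returns a point of $R(\phi,D)$. If there is none, it *fails* and returns $\bot$. Following Cassandra et al., we charge it $|D|+1$ constraints. Arithmetic is exact. Table 1 summarizes the results, and none of its constants depends on $d$.

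Table 1: Cost of computing $S^a$, up to constant factors.

| Algorithm | Linear programs | Total constraints |
|---|---|---|
| Witness, basic incremental pruning | $NM$ | $N^2M$ |
| RR | $NM$ | $N\sum_z m_z^2+N^2k$ |
| IBIP, reverse search | $NM$ | $NM^2$ |
| **Theorem 3, every input** | $N\min(N,M)$ | $\min\big(N\sum_z m_z^2\log_{m_z}N,\ N^2m\log_mN\big)$ |
| **Theorem 3, general position** | $N\min(N,M)$ | $N\sum_z m_z^2$, expected |

The new bounds are never worse than the old ones: $c^2\log_cN\le2c^2+N$ for $c\ge2$, and each of our linear programs has $O(M)$ constraints. The saving can be a full factor of $k$. For example, take sets of equal size.

- If $k=m$ and $N=\Theta(m^3)$, the constraint bound drops from $m^7$ to $m^6$.
- If $N=O(m)$, the number of linear programs drops from $km^2$ to $m^2$, and the number of constraints from $km^3$ to $m^3$.

## 3 LINKS BETWEEN REGIONS

Let $A$ be purged. The *cell* $C(\alpha)$ is the set of $x\in X$ at which $\alpha$ attains the maximum over $A$. It is the closure of $R(\alpha,A)$. No three vectors of $A$ are collinear, since the middle one could never be the unique maximizer.

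Two distinct cells meet in dimension at most $d-2$, and they *share a wall* if equality holds. Call a segment *generic* if it avoids all pairwise intersections of smaller dimension. Any two cells containing a common point of a generic segment therefore share a wall.

Any two non-empty open subsets of $X$ are joined by a generic segment. To see this, choose one end outside the finitely many sets to be avoided. The lines through it that meet those sets fill only a set of dimension at most $d-2$, so the other end can be chosen off them.

### 3.1 PARTNERS AND ANCHORS

Let $A$ and $B$ be purged. A point has a unique maximizer in $A\oplus B$ exactly when it has unique maximizers in both $A$ and $B$. Define the *partners* of $\alpha\in A$ by

$$P(\alpha)=\{\beta\in B\mid R(\alpha,A)\cap R(\beta,B)\ne\emptyset\},\qquad t(\alpha)=|P(\alpha)|.$$

Then $\mathrm{purge}(A\oplus B)=\{\alpha+\beta\mid\alpha\in A,\ \beta\in P(\alpha)\}$, and each of these sums has only one decomposition.

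Let BEST$(x,A)$ be the maximizer of $x\cdot\alpha$, with ties going to the lexicographically largest vector. For all small $\eta>0$, it is the unique maximizer at the information state proportional to $x+(\eta,\eta^2,\dots,\eta^d)$. We call $x$ an *anchor* of BEST$(x,A)$.

The perturbation is the same for every set. Hence, if $x$ is an anchor of $\alpha$, then $\beta=\text{BEST}(x,B)$ is a partner of $\alpha$, and $x$ is an anchor of $\alpha+\beta$. In particular, every $\alpha$ has a partner and every $\beta$ is a partner of some $\alpha$.

List the sets $S^a_z$ in some order as $B_1,\dots,B_k$, and put

$$A_0=\{0\},\qquad A_i=\mathrm{purge}(A_{i-1}\oplus B_i).$$

These sets are the levels of a tree in which $\alpha+\beta$ is a child of $\alpha$. Its $N$ leaves form $A_k=S^a$, and all $|A_i|$ and $|B_i|$ are at most $N$. A node is *split* if $t(\alpha)\ge2$. Summing over all internal nodes,

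$$\sum_\alpha(t(\alpha)-1)=N-1,\qquad \sum_{\alpha\text{ split}}t(\alpha)\le2N.\tag{1}$$

### 3.2 DESCRIBING A REGION BY ITS LINKS

We join certain pairs of vectors on the same level by *links*, using two rules.

1. Any two siblings are linked.
2. If $\alpha$ and $\alpha'$ are linked, their children $\alpha+\beta$ and $\alpha'+\beta'$ are linked when $\beta-\beta'=\lambda(\alpha-\alpha')$ for some $\lambda\ge0$. The new link is a *child* of the old one.

The rules reflect the familiar fact that an edge of a Minkowski sum is a sum of vertices and parallel edges (Fukuda 2004). Applying them requires no linear programs. Let $\Gamma(\alpha)$ be the set of vectors linked to $\alpha$.

**Lemma 1** *Vectors of $A_i$ whose cells share a wall are linked. Consequently, $R(\alpha,\Gamma(\alpha))=R(\alpha,A_i)$ for every $\alpha\in A_i$.*

**Proof**: We use induction on $i$. Let the cells of $\alpha+\beta$ and $\alpha'+\beta'$ share a wall $F$. If $\alpha=\alpha'$, rule 1 applies. Otherwise $F\subseteq C(\alpha)\cap C(\alpha')$, so $\alpha$ and $\alpha'$ are linked by induction. Both $\alpha-\alpha'$ and $\beta-\beta'$ are orthogonal to $F$, whose linear span has dimension $d-1$. Thus $\beta-\beta'=\lambda(\alpha-\alpha')$. Evaluating at a witness of $\alpha+\beta$ gives $\lambda\ge0$, so rule 2 applies.

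For the second claim, suppose that $x\in R(\alpha,\Gamma(\alpha))$ but $x\cdot\alpha''\ge x\cdot\alpha$ for some other $\alpha''\in A_i$. Moving $x$ slightly toward a witness of $\alpha''$ shows that the open set $R(\alpha,\Gamma(\alpha))\setminus C(\alpha)$ is non-empty. Take a generic segment from $R(\alpha,A_i)$ to this set. It leaves $C(\alpha)$ through a wall shared with some $\alpha'\in\Gamma(\alpha)$. The dot product with $\alpha-\alpha'$ is positive at the start and zero on the wall, so it is negative at the far end. But that end lies in $R(\alpha,\Gamma(\alpha))$, a contradiction. □

### 3.3 COUNTING LINKS

The next lemma extends the edge-isoperimetric bound for products of complete graphs (Lindsey 1964). It allows links that change many components at once, and it also counts links that disappear along the way.

**Lemma 2** *Suppose $|B_1|,\dots,|B_i|\le c$, where $c\ge2$, and let $n=|A_i|$. Call a link terminal if it lies on level $i$, or lies on an earlier level and has no child. There are at most $\frac12(c-1)\,n\log_cn$ terminal links. Also, $|\Gamma(\alpha)|\le\sum_{j\le i}(|B_j|-1)$ for $\alpha\in A_i$.*

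**Proof**: Cut the tree off at level $i$, and let $n_u$ be the number of leaves in the subtree of a node $u$.

Every link descends from, or is, a unique sibling link $\{u,v\}$. It has one end $\omega$ in the subtree of $u$ and one end $\omega'$ in the subtree of $v$, and $\omega-\omega'$ is a positive multiple of $u-v$. Since no three vectors on a level are collinear, $\omega$ determines the link among the descendants of $\{u,v\}$. Counting the sibling links at $\alpha$ and at its ancestors now gives the bound on $|\Gamma(\alpha)|$.

Consider two terminal descendants of $\{u,v\}$, with ends $\omega_1\neq\omega_2$ on the side of $u$. If $\omega_1$ were an ancestor of $\omega_2$, the second link would have a proper ancestor with end $\omega_1$. That ancestor would be the first link, which is terminal. So these ends have disjoint subtrees, and there are at most $n_u$ of them. By symmetry, the number of terminal links is at most

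$$\sum_{\text{sibling links }\{u,v\}}\min(n_u,n_v).\tag{2}$$

Let the children of a node $w$ hold fractions $p_1\ge\dots\ge p_c\ge0$ of its leaves. They contribute $n_w\sum_j(j-1)p_j$ to (2). We claim that

$$\sum_j(j-1)p_j\le-\frac{c-1}{2}\sum_jp_j\log_cp_j.$$

The left side is linear and the right side is concave. It therefore suffices to check the extreme sorted distributions, which are uniform on the first $t$ entries. There the claim reads $t-1\le(c-1)\log_ct$, which holds by concavity on $[1,c]$.

The contribution of $w$ is thus at most $\frac{c-1}2\big(n_w\log_cn_w-\sum_un_u\log_cn_u\big)$, where $u$ ranges over its children. These quantities telescope to the stated bound. □

## 4 LINKED-REGION PRUNING

The linked region (LR) algorithm of Figure 1 passes from $A=A_{i-1}$ to $A_i$, with $B=B_i$. It collects the partners of each $\alpha$ in a set $T(\alpha)$, in the manner of Lark's filter (White 1991). Its comparison set is that of RR with $A$ replaced by $\Gamma(\alpha)$. Any point of $X$ serves as the anchor of the root.

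```
ADD(α, x)
1  β ← BEST(x, B)
2  T(α) ← T(α) ∪ {β};  anchor(α + β) ← x

SETTLE(α, β)
1  while β ∉ T(α) and (α, β) is not marked
2    do x ← DOMINATE(α + β, (Γ(α) ⊕ {β}) ∪ ({α} ⊕ T(α)))
3       if x = ⊥ then mark (α, β) else ADD(α, x)

LR(A, B)
1  for each α in A do T(α) ← ∅;  ADD(α, anchor(α))
2  for each α in A and β in B do SETTLE(α, β)
3  return {α + β | α ∈ A, β ∈ T(α)}, with its links
```

Figure 1: One step of the LR algorithm.

Write $g_\alpha(x)=\max_{\beta\in T(\alpha)}x\cdot\beta$.

**Lemma 3** *At all times $T(\alpha)\subseteq P(\alpha)$, and each successful call to DOMINATE enlarges $T(\alpha)$. If $(\alpha,\beta)$ is marked, then $\beta\notin P(\alpha)$ and $x\cdot\beta\le g_\alpha(x)$ throughout $C(\alpha)$.*

**Proof**: By Lemma 1, the call looks for an $x\in R(\alpha,A)$ with $x\cdot\beta>g_\alpha(x)$. Such a point is an anchor of $\alpha$, and BEST$(x,B)$ is then a partner not yet in $T(\alpha)$. If there is no such point, then $x\cdot\beta\le g_\alpha(x)$ on $R(\alpha,A)$, and hence on its closure. Since $\beta\notin T(\alpha)$, it is nowhere the unique maximizer on this region. □

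It follows that LR ends with $T(\alpha)=P(\alpha)$ for every $\alpha$.

### 4.1 COMPLEXITY ANALYSIS

Each linear program for $\alpha$ classifies a new member of $B$, so there are at most $|B|-1$ of them. Each has at most $|\Gamma(\alpha)|+t(\alpha)+1$ constraints, which is at most $\min(N,M)+1$. Writing $L(A)=\sum_{\alpha\in A}|\Gamma(\alpha)|$, one step uses at most

$$|B|\,\big(L(A)+2N\big)\tag{3}$$

constraints.

**Theorem 1** *If the sets are taken in order of non-decreasing size, LR computes $S^a$ with at most $NM$ linear programs and $2N\sum_zm_z^2\log_{m_z}N$ constraints.*

**Proof**: At the step for $z$, Lemma 2 with $c=m_z$ gives $L(A)\le(m_z-1)N\log_{m_z}N$. Substitute this in (3) and use $\log_{m_z}N\ge1$. □

### 4.2 A RANDOM ORDER

Say that the input is in *general position* if no nonzero difference of two vectors in one set $S_z^a$ is parallel to such a difference in another.

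For a fixed purged $S$, with $\gamma>0$ and $P^a$ invertible, this holds for almost all observation probabilities. Indeed, a nonzero difference of vectors in $S$ has at least two nonzero coordinates. When the observation probabilities are positive, a parallel pair therefore forces some ratio $\Pr(z|s,a)\Pr(z'|s',a)/(\Pr(z|s',a)\Pr(z'|s,a))$, with $z\ne z'$ and $s\ne s'$, to take one of finitely many values.

For such inputs, a weighted form of backwards analysis (Seidel 1993) removes the logarithm. Draw independent exponential random variables $\tau_z$ with rates $m_z$, and process the observations in decreasing order of $\tau_z$.

**Theorem 2** *For an input in general position, LR with this order uses at most $2N\sum_zm_z^2$ constraints in expectation.*

**Proof**: General position forces $\lambda=0$ in rule 2, so linked vectors differ in the component of exactly one observation. For $U\subseteq\mathcal Z$, let $N(U)\le N$ be the size of the purged cross sum over $U$. Let $L(U)$ count the ordered pairs of its vectors that differ in exactly one component.

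Fix $j\in U$, and group these vectors by their components outside $j$. There are $N(U\setminus\{j\})$ groups. A group of size $t\le m_j$ contains $t(t-1)\le m_j(t-1)$ ordered pairs. Hence

$$L(U)\le\sum_{j\in U}m_j\big(N(U)-N(U\setminus\{j\})\big).$$

Now fix $z$. Put $U_\theta=\{j\ne z\mid\tau_j>\theta\}$ and $f(\theta)=\mathbb E\,N(U_\theta)$. The function $f$ is multilinear in the inclusion probabilities $e^{-m_j\theta}$, so differentiation gives

$$-f'(\theta)=\mathbb E\sum_{j\in U_\theta}m_j\big(N(U_\theta)-N(U_\theta\setminus\{j\})\big)\ge\mathbb E\,L(U_\theta).$$

The observations that precede $z$ form $U_{\tau_z}$, and $\tau_z$ is independent of the other variables. Therefore

$$\mathbb E\,L(U_{\tau_z})=\int_0^\infty m_ze^{-m_z\theta}\,\mathbb E\,L(U_\theta)\,d\theta\le m_zf(0)\le m_zN.$$

By (3), the step for $z$ has expected cost at most $m_z(m_z+2)N\le2m_z^2N$. □

This is the RR bound with the term $N^2k$ deleted.

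### 4.3 SUMMANDS OF SMALL DEGREE

Fukuda (2004) states his bound in finer parameters. Suppose each $S_z^a$ comes with a graph of maximum degree $q_z$ that joins all pairs sharing a wall. Put $q=\sum_zq_z$ and $\hat q=\max_zq_z$. Reverse search uses $O(Nq)$ linear programs of $O(q)$ constraints each. A variation of LR uses $O(Nq\,\hat q\log N)$ constraints in total, as follows.

Keep a sibling link only if its two vectors of $B$ are adjacent in the given graph. The proof of Lemma 1 still applies, and it also shows that the region of $\beta$ is described by its graph neighbors. The partners of $\alpha$ are connected in this graph, as one sees by following generic segments inside $R(\alpha,A)$. A graph search from the first partner thus finds them all with at most $t(\alpha)q_z$ intersection tests, each with at most $|\Gamma(\alpha)|+q_z+1\le q+1$ constraints.

Charge each term of (2) to the sibling with fewer leaves. That sibling has at most half of its parent's leaves and is charged at most $\hat q$ times. A path from a leaf to the root contains at most $\log_2N$ such nodes, so $L(A)\le2\hat qN\log_2N$. The step for $z$ costs at most

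$$q_z\big(L(A)+q(|A_i|-|A_{i-1}|)+(q_z+1)N\big),$$

and summing over the steps gives the claim.

## 5 SKIPPING LINEAR PROGRAMS

LR tests every pair $(\alpha,\beta)$, even when a step creates few new vectors. The variation in Figure 2 tests a pair only when a linked region supplies a reason to do so.

```
LAZY-LR(A, B)
1  for each α in A do T(α) ← ∅;  ADD(α, anchor(α))
2  for each β in B
3    do if β lies in no T(α)
4         then x ← DOMINATE(β, B);  ADD(BEST(x, A), x)
5  while some pair (α′, β) with β ∈ T(α′) is unvisited
6    do record (α′, β) as visited
7       for each α in Γ(α′)
8         do if no β′ ∈ T(α) has β′ − β = λ(α − α′) with λ ≥ 0
9              then SETTLE(α, β)
10 return {α + β | α ∈ A, β ∈ T(α)}, with its links
```

Figure 2: One step of the lazy LR algorithm.

Lemma 3 continues to hold. The untested pairs are ruled out by convexity, through an argument related to the edge criterion for Minkowski summands (Shephard 1963).

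**Lemma 4** *LAZY-LR ends with $T(\alpha)=P(\alpha)$ for every $\alpha\in A$.*

**Proof**: We first show that, at termination,

$$g_{\alpha'}\le g_\alpha\text{ on }C(\alpha)\quad\text{whenever }\alpha\text{ and }\alpha'\text{ are linked}.\tag{4}$$

Let $\beta\in T(\alpha')$. If line 8 found a vector $\beta'$, then $x\cdot(\beta'-\beta)=\lambda\,x\cdot(\alpha-\alpha')\ge0$ on $C(\alpha)$. Otherwise SETTLE ended with $\beta\in T(\alpha)$ or with $(\alpha,\beta)$ marked. In every case $x\cdot\beta\le g_\alpha(x)$ on $C(\alpha)$, which proves (4).

Now let $\beta\in P(\alpha)$. By lines 2–4, $\beta\in T(\alpha_0)\subseteq P(\alpha_0)$ for some $\alpha_0$. Choose a segment, generic for $A$, with ends

$$y\in R(\alpha_0,A)\cap R(\beta,B),\qquad x\in R(\alpha,A)\cap R(\beta,B).$$

On this segment, define $g=g_{\alpha'}$ within each cell $C(\alpha')$. The cells containing a given point $p$ of the segment are pairwise linked. By (4), $g$ is well defined, and near $p$ it equals the maximum of the convex functions $g_{\alpha'}$ with $p\in C(\alpha')$. So $g$ is locally convex, and hence convex, on the segment.

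Near $y$, the function $g$ is the dot product with $\beta$. Convexity then gives $g_\alpha(x)=g(x)\ge x\cdot\beta$. Since $\beta$ is the unique maximizer over $B$ at $x$, it must belong to $T(\alpha)$. □

We can now state the main result.

**Theorem 3** *On every input and in any order, LAZY-LR computes $S^a$ with at most $\min(NM,5N^2)$ linear programs and $O(N^2m\log_mN)$ constraints. In order of non-decreasing size, the number of constraints is also $O(N\sum_zm_z^2\log_{m_z}N)$. In general position and with the order of Section 4.2, its expectation is $O(N\sum_zm_z^2)$.*

**Proof**: Every linear program still classifies a new pair $(\alpha,\beta)$, so there are at most $NM$. Line 4 adds at most $\sum_zm_z(m_z+1)\le2NM$ constraints to those counted in (3). The last two claims therefore follow as in Theorems 1 and 2.

Put $\mu=(m-1)\log_mN$. Since $m\le N$ and $(c-1)/\ln c$ increases with $c$, we have $m-1\le\mu\le N$. By Lemma 2, $L(A_i)\le\mu N$ on every level, and at most $\mu N/2$ links before the last level are childless.

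By (1), there are $N-1$ successful linear programs in the whole run. A failed one arises from a triple $(\alpha',\beta,\alpha)$ in lines 5–9, and each triple causes at most one failure. There are three cases.

1. *$\alpha'$ is split.* By (1), the whole run has at most $2N$ such pairs $(\alpha',\beta)$. Each pair causes at most one failure for each $\alpha\in A$. That is at most $N$ linear programs per pair, with at most $L(A)+2N\le(\mu+2)N$ constraints among them.
2. *$\alpha$ is split.* There are fewer than $N$ split nodes, and each has at most $m-1\le\mu$ linear programs.
3. *Neither is split.* Then each has one child, and the condition in line 8 says that these children are not linked. So the link $\{\alpha,\alpha'\}$ is childless. It accounts for at most two triples, which gives at most $\mu N$ linear programs in the whole run.

The total is at most $N+2N^2+2\mu N\le5N^2$ linear programs. Those in case 1 have $O(\mu N^2)$ constraints. The other $O(\mu N)$ have at most $N+1$ constraints each. □

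The savings do not hide a large cost outside the linear programs. The calls to BEST take $O(NM)$ dot products. In line 8, only $\beta$ itself and at most one other vector of $B$ can serve as $\beta'$. Binary search in a sorted table of normalized differences finds that vector, and the same lookups produce the new links. Step $i$ examines at most $L(A_{i-1})+M(|A_i|-|A_{i-1}|)$ triples. In the sorted order, all work other than forming and solving the linear programs therefore takes $O(dNM\log^2N)$ arithmetic operations.

### 5.1 THE COMPLETE UPDATE

Let $\bar N=\sum_a|S^a|$. Purging $\bigcup_aS^a$ by Lark's filter can take on the order of $\bar N|S'|$ constraints, which would bring back a quadratic term. Feng and Zilberstein (2005) reduce this cost by exploiting the structure of the regions. We obtain a worst-case linear bound by representing each competing action with one variable per observation. This device is the dual of the compact linear program of Poupart and Boutilier (2003).

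**Theorem 4** *Let $n=|S|\ge2$. The complete DP update can be carried out deterministically with*

$$O\big(|\mathcal A|kn^2+\bar Nkn\,(n\log_n\bar N+|\mathcal A|)\big)$$

*constraints. At most $\bar N$ of its linear programs have extra variables, and each has at most $|\mathcal A|k$ of them.*

**Proof**: Lark's filter computes all the sets $S_z^a$ with $O(|\mathcal A|kn^2)$ constraints. Since $c^2/\ln c$ increases for $c\ge2$, Theorem 3 gives all the $S^a$, with their links, using $O(\bar Nkn^2\log_n\bar N)$ constraints.

Sort the resulting vectors to find, for each distinct $\omega$, the set $I$ of actions $a$ with $\omega\in S^a$. Maximize $\delta\le1$ over $x\in X$ and variables $w_{bz}$, subject to

$$x\cdot\omega\ge\delta+x\cdot\omega'\qquad(a\in I,\ \omega'\text{ linked to }\omega\text{ in }S^a),$$

$$w_{bz}\ge x\cdot\beta,\qquad x\cdot\omega\ge\delta+\sum_{z}w_{bz}\qquad(b\notin I,\ z\in\mathcal Z,\ \beta\in S_z^b).$$

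For fixed $x$, the least feasible value of $\sum_zw_{bz}$ is $\max_{\omega'\in S^b}x\cdot\omega'$. Together with Lemma 1, this shows that the optimum is positive exactly when $\omega$ strictly beats every other vector of the union at some $x$, that is, when $\omega\in S'$. By Lemma 2, the program has $O(|\mathcal A|kn)$ constraints. □

## 6 A LOWER BOUND

We now ask how many linear programs are needed to justify a pruned cross sum. The *value list* of $x\in X$ is the point of $\mathbb R^M$ that records its dot products with all the input vectors. A *test* names a convex set $Q\subseteq\mathbb R^M$, and it *fails* if no value list lies in $Q$. Calls to DOMINATE on sums of input vectors are tests. So are intersection checks and pointwise-dominance checks.

An *extension* of the input appends one state, giving each vector one more coordinate, while preserving every linear relation among the vectors. A run *certifies* its answer if no extension on which all its failed tests still fail has an additional winning combination of components.

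Basic incremental pruning, RR and IBIP certify their answers, because they drop a candidate only when a failed test shows that its region is empty. LR and LAZY-LR do too. On such an extension the recorded run remains a legal run, since the returned points, the links and the choices of BEST are unchanged (the new state is placed last). Correctness then forces the same winning combinations.

**Theorem 5** *For all integers $r\ge1$, $k\ge3r$ and $m\ge2$, there is an input in general position, with $k$ sets of size $m$ and at most $2M$ states, such that*

$$N=\sum_{j=0}^r\binom kj(m-1)^j$$

*and every certifying run makes at least $NM/(12r)$ tests. For $r=1$, sets can be added to make $M$ arbitrarily large while $N$ is unchanged and $N^2/12$ tests are still required.*

**Proof**: We adapt the hiding-set argument of Kaibel and Weltge (2015). Each input set consists of the zero vector and $m-1$ others. Index all the nonzero vectors by a set $J$, and regard value lists as points of $\mathbb R^J$. We define the input by giving the value lists of its $2|J|+1$ states:

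$$0,\qquad -e_v\quad(v\in J),\qquad h_v=(r+1)e_v-\mathbf 1\quad(v\in J).$$

Their convex hull $K$ is the set of all value lists. The states $-e_v$ make the nonzero input vectors linearly independent. Hence the input is in general position, and every point of $\mathbb R^J$ is the value list of the new state in some extension.

Identify a combination with its set $\sigma\subseteq J$ of nonzero components. Any $r+1$ coordinates have non-positive sum on $K$, so a winning combination has $|\sigma|\le r$. Conversely, a non-empty combination with $|\sigma|\le r$ wins at the average of the $h_v$ over $v\in\sigma$. The empty combination wins at the average of all the $-e_v$. This gives the formula for $N$ and shows that the input sets are purged.

For each combination $\sigma$ of size $r+1$, let $y^\sigma$ equal $\eta$ on $\sigma$ and $-(2r+1)\eta$ elsewhere, where $\eta>0$. The extension by $y^\sigma$ makes $\sigma$ win. A certifying run must therefore contain a test $Q$ that misses $K$ but meets $\mathrm{conv}(K\cup\{y^\sigma\})$.

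We claim that no test serves two such combinations $\sigma\ne\sigma'$. Let $\rho=\sigma\cap\sigma'$, so that $|\rho|\le r$. The midpoint of $y^\sigma$ and $y^{\sigma'}$ equals $\eta$ on $\rho$ and is at most $-r\eta$ elsewhere. It is thus componentwise at most $\eta\sum_{v\in\rho}h_v$, so it is a non-negative combination of the $h_v$ and $-e_v$ with total weight proportional to $\eta$. Since $0\in K$, we can fix $\eta$ so small that all these midpoints lie in $K$.

Suppose that $Q$ misses $K$ but contains both

$$p=\lambda y^\sigma+(1-\lambda)u\quad\text{and}\quad p'=\lambda'y^{\sigma'}+(1-\lambda')u',$$

where $u,u'\in K$ and $\lambda,\lambda'\in[0,1]$. Then $\lambda,\lambda'>0$. The point $(\lambda'p+\lambda p')/(\lambda+\lambda')$ of $Q$ is a convex combination of $u$, $u'$ and the midpoint. It therefore lies in $K$, a contradiction.

At least $\binom k{r+1}(m-1)^{r+1}$ tests are thus needed. Because $k\ge3r$, successive terms in the formula for $N$ at least double, so $N\le2\binom kr(m-1)^r$. The number of tests is at least

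$$\frac N2\cdot\frac{(k-r)(m-1)}{r+1}\ge\frac{NM}{12r}.$$

For $r=1$ we have $N\le M$, so this is at least $N^2/12$. Adding copies of an input set only repeats coordinates of the value lists, which changes neither $N$ nor the argument. □

The bound $O(N\min(N,M))$ of Theorem 3 is therefore attained, up to a constant, both when $N\le M$ and when $N=\Theta(M^r)$ for any fixed integer $r\ge1$. For bounded $m$, the $O(Nk)$ constraint bound of Theorem 2 is attained as well.

## 7 DISCUSSION & CONCLUSIONS

We have shown that incremental pruning need not pay quadratically for either the size of its output or the number of observations. The links describe each witness region exactly and are sparse on average. They also show where a new observation can change the answer. In the model of Section 6, the resulting worst-case number of linear programs cannot be improved. Our results are theoretical, and we have not measured running times or studied the effect of rounding on the parallelism test.

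Several questions remain open. The upper and lower bounds on constraints differ by a factor of order $m$, and for a bounded number of observations our cross-sum bound has the same order as that of IBIP. We do not know whether the logarithm can be removed without general position. Finally, the lower bound uses about $2M$ states, so fewer linear programs may suffice when the state space is small.
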